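\documentclass[12pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{question}[proposition]{Question}

\begin{document}

\title[A Short Proof for High Gaussian Minima]{A Short Proof of Selk's Large Deviations Results for High Minima of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{60G15, 60G22, 60F10}

\begin{abstract}
We give a short, self-contained proof of Selk's large deviations results for the minimum of a centered continuous Gaussian process over an interval. They cover processes that start from zero and have nonnegatively correlated increments. Under conditions on the variance function, they also cover the lag-$h$ increments of a process with stationary increments, on intervals of length at most $h$ or exactly $2h$. One two-sided tail estimate yields both the optimal measure and the rate, so no optimality criterion is needed. For fractional Gaussian noise with $1/2<H<1$, we prove the required conditions, which had been checked numerically.
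\end{abstract}

\maketitle

\section{Introduction}
Consider a centered Gaussian process $X$ with continuous paths and covariance $R$. For $\nu$ in the set $\mathcal M_1([a,b])$ of Borel probability measures on $[a,b]$, the average $X_\nu=\int X(t)\,\nu(dt)$ is a centered Gaussian variable with variance $\iint R\,d\nu\,d\nu$. Adler, Moldavskaya and Samorodnitsky \cite[Theorem 5.1]{AMS} proved that
\begin{equation}\label{eq:LDP}
\lim_{u\to\infty}\frac1{u^2}\log P\Big(\min_{t\in[a,b]}X(t)>u\Big)=-\frac1{2\sigma_*^2(a,b)},
\end{equation}
where $-1/0$ is read as $-\infty$ and
\begin{equation}\label{eq:opt}
\sigma_*^2(a,b)=\inf_{\nu\in\mathcal M_1([a,b])}E[X_\nu^2].
\end{equation}
A minimizer in \eqref{eq:opt} is called \emph{optimal}. Two-point and three-point optimal measures for stationary processes already appear in \cite[Section 5]{AMS}. For finer asymptotics than \eqref{eq:LDP}, see \cite{CS,WCS,HN,DHN}.

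Selk \cite{Selk} solved \eqref{eq:opt} in three cases. One atom at $a$ is optimal when $X$ starts from zero and has nonnegatively correlated increments. The other two cases concern $X(t)=Y(t+h)-Y(t)$, where $Y$ has stationary increments and its variance satisfies conditions recalled in Section \ref{sec:increments}. There two atoms are optimal if $b-a\le h$, and three if $b-a=2h$. These are Proposition 2.3, Theorem 2.10 and Theorem 2.12 of \cite{Selk}.

Selk quotes \eqref{eq:LDP} and the optimality criterion \cite[Theorem 4.3]{AMS}, whose original proofs use the Gaussian large deviations principle and Lagrange duality. Both now have short proofs. Hashorva and Novikov \cite[Theorem 3.1]{HN} obtain the criterion by expanding the quadratic form in \eqref{eq:opt}. They then derive \eqref{eq:LDP} by regression on an optimal average \cite[Section 3.1]{HN}, as do D\k{e}bicki, Hashorva and Novikov \cite[Section 1]{DHN}. The shortest route we know in the literature consists of these two arguments followed by Selk's calculations. For the main example, fractional Gaussian noise, it ends with a numerical check, illustrated in \cite{Selk} for $H=3/4$.

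We shorten this route in three ways. First, we drop the optimality criterion. Applied directly to a candidate measure, the regression estimate proves at once that the candidate is optimal and that \eqref{eq:LDP} holds. Second, each of the three cases then takes a few lines, without Selk's calculus lemma or his monotonicity hypothesis. Third, for fractional Gaussian noise with $1/2<H<1$, we replace the numerical check by a proof based on one binomial expansion. We also show that, under Selk's assumptions, the two-point and three-point optimal measures are unique.

For general processes the gain is one of economy, and the tools are not new. The regression estimate comes from \cite{HN,DHN} and goes back to \cite{CS}. The candidate measures and the functions $f$, $\rho$ and $\gamma$ below are Selk's. The argument for fractional Gaussian noise is, to our knowledge, new. No result of the papers cited is used in the proofs.

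\section{Results}
Throughout, $a<b$, and all processes are centered and Gaussian with continuous paths. In particular, their covariances are continuous. The following lemma contains all the probability we need.

\begin{lemma}\label{lem:main}
Let $\mu=\sum_{i=1}^n p_i\delta_{t_i}\in\mathcal M_1([a,b])$ and
\[
\phi(t)=E[X(t)X_\mu]=\sum_{i=1}^n p_iR(t_i,t).
\]
Suppose that $\phi$ attains its minimum $m$ over $[a,b]$ at every $t_i$. Then $\mu$ is optimal, $\sigma_*^2(a,b)=m$, and \eqref{eq:LDP} holds.
\end{lemma}

\begin{proof}
We have $E[X_\mu^2]=\sum_i p_i\phi(t_i)=m$. If $m=0$, then $\min X\le X_\mu=0$ a.s., and all the claims follow. Let $m>0$ and write
\[
X(t)=\frac{\phi(t)}{m}X_\mu+W(t).
\]
The continuous process $W$ is uncorrelated with $X_\mu$, hence independent of it. Choose $M\ge0$ with $P(\min W\ge -M)\ge1/2$. Since $\phi/m\ge1$, the inequalities $X_\mu>u+M$ and $\min W\ge-M$ force $\min X>u$ when $u>0$. Also, a minimum is at most any average. So for every $\nu\in\mathcal M_1([a,b])$ and $u>0$,
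\begin{equation}\label{eq:sandwich}
\tfrac12P(X_\mu>u+M)\le P\Big(\min_{t\in[a,b]}X(t)>u\Big)\le P(X_\nu>u).
\end{equation}
Apply $u^{-2}\log$ and let $u\to\infty$. The outer terms tend to $-1/(2m)$ and $-1/(2E[X_\nu^2])$. Hence $m\le E[X_\nu^2]$ for every $\nu$, and the choice $\nu=\mu$ gives \eqref{eq:LDP}.
\end{proof}

\begin{remark}
In \cite[Section 1]{DHN}, an estimate of the form \eqref{eq:sandwich} is used with $\nu=\mu$, for a measure already known to be optimal. Leaving $\nu$ free is what makes a separate criterion unnecessary.
\end{remark}

It remains to locate the minimum of $\phi$. We do so for the process itself in the first subsection, and for its increments in the second.

\subsection{Processes with Nonnegatively Correlated Increments}

\begin{proposition}\label{prop:one}
Let $a\ge0$ and $X(0)=0$. Suppose that the increments of $X$ over nonoverlapping subintervals of $[0,b]$ are nonnegatively correlated. Then $\delta_a$ is optimal, and \eqref{eq:LDP} holds with $\sigma_*^2(a,b)=R(a,a)$.
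\end{proposition}

\begin{proof}
For $\mu=\delta_a$ and $t\in[a,b]$,
\[
\phi(t)-\phi(a)=E[(X(t)-X(a))(X(a)-X(0))]\ge0.
\]
Apply Lemma \ref{lem:main}.
\end{proof}

\begin{remark}
The hypothesis of \cite[Proposition 2.3]{Selk} is printed for subintervals of $[a,b]$, but the proof there uses the increment over $[0,a]$, as ours does. This is necessary. If $\xi$ is standard normal, then $X(t)=t(2-t)\xi$ has nonnegatively correlated increments within $[1,3/2]$, yet $X(3/2)$ has smaller variance than $X(1)$.
\end{remark}

\subsection{Increment Processes}\label{sec:increments}
Let $Y$ be a process on $[0,\infty)$ with stationary increments. As in the covariance computation of \cite{Selk}, this includes the normalization $Y(0)=0$. Fix $h>0$, let $a\ge0$, and put
\[
X(t)=Y(t+h)-Y(t),\qquad V(t)=E[Y(|t|)^2],\qquad f(t)=V(t+h)-V(t).
\]
From $2E[Y(s)Y(t)]=V(s)+V(t)-V(t-s)$ we get $R(s,t)=\Gamma(t-s)$, where
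\begin{equation}\label{eq:cov}
2\Gamma(t)=V(t+h)-2V(t)+V(t-h)=f(t)+f(-t).
\end{equation}
Thus $X$ is stationary, and we take $a=0$ in the proofs.

Our first assumption is contained in \cite[Assumption 2.8]{Selk}, which also requires $f'>0$.

\begin{assumption}\label{ass:first}
For all $\ell\in[0,h]$ and all $t>0$ with $t\ne\ell$, the derivatives $f''(t)$ and $f''(t-\ell)$ exist and have a negative sum.
\end{assumption}

\begin{theorem}\label{thm:two}
Let Assumption \ref{ass:first} hold and let $\ell=b-a\le h$. Then $\mu=\frac12(\delta_a+\delta_b)$ is optimal, and \eqref{eq:LDP} holds with
\[
\sigma_*^2(a,b)=\tfrac12\big(\Gamma(0)+\Gamma(\ell)\big).
\]
\end{theorem}

\begin{proof}
By assumption, $\rho(t)=f(t)+f(t-\ell)$ is strictly concave on $[0,\ell]$. By \eqref{eq:cov},
\[
4\phi(t)=2\Gamma(t)+2\Gamma(\ell-t)=\rho(t)+\rho(\ell-t).
\]
So $\phi$ is strictly concave with $\phi(0)=\phi(\ell)$, and its minimum is attained exactly at $0$ and $\ell$. Apply Lemma \ref{lem:main}.
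\end{proof}

For intervals of length $2h$ we use \cite[Assumption 2.11]{Selk}, but omit its requirement that Assumption \ref{ass:first} hold as well. We spell out two conditions that are implicit there: the denominator of $C^*$ is nonzero, and $\gamma$ is differentiable.

\begin{assumption}\label{ass:second}
We have $\Gamma(h)<\Gamma(0)$ and
\[
C^*:=1-\frac{\Gamma(h)-\Gamma(2h)}{\Gamma(0)-\Gamma(h)}>0.
\]
The function $\gamma(t)=\Gamma(t)+C^*\Gamma(h-t)+\Gamma(2h-t)$ is differentiable on $(0,h)$ and has at most one critical point there, which is a local maximum.
\end{assumption}

\begin{theorem}\label{thm:three}
Let Assumption \ref{ass:second} hold and let $b-a=2h$. Then
\[
\mu=\frac{\delta_a+C^*\delta_{a+h}+\delta_b}{2+C^*}
\]
is optimal, and \eqref{eq:LDP} holds with
\[
\sigma_*^2(a,b)=\frac{\Gamma(0)+C^*\Gamma(h)+\Gamma(2h)}{2+C^*}.
\]
\end{theorem}

\begin{proof}
Here $\phi=\gamma/(2+C^*)$ is symmetric about $h$, and the definition of $C^*$ is a rearrangement of $\gamma(0)=\gamma(h)$. A minimum of $\gamma$ inside $(0,h)$ would be a critical point, hence also a local maximum. Then $\gamma$ would be constant near it and would have more than one critical point. So the minimum of $\phi$ over $[0,2h]$ is attained exactly at $0$, $h$ and $2h$. Apply Lemma \ref{lem:main}.
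\end{proof}

This completes the proof of Selk's three results. We add a uniqueness statement, which is not proved in \cite{Selk}. Note first that $f$ is strictly concave on $[0,\infty)$ under Assumption \ref{ass:first}, by the case $\ell=0$. Therefore
\begin{equation}\label{eq:drop}
2\big(\Gamma(h)-\Gamma(2h)\big)=2f(h)-f(0)-f(2h)>0.
\end{equation}

\begin{proposition}\label{prop:unique}
The optimal measure in Theorem \ref{thm:two} is unique. So is the one in Theorem \ref{thm:three}, if Assumption \ref{ass:first} also holds.
\end{proposition}

\begin{proof}
Let $\nu$ be optimal. As in \cite{HN,DHN}, observe that $X_{(\mu+\nu)/2}$ has variance $m-\frac14E[(X_\nu-X_\mu)^2]$. Hence $X_\nu=X_\mu$ a.s., and $\int\phi\,d\nu=E[X_\nu X_\mu]=m$. Since $\phi>m$ away from the atoms $t_i$ of $\mu$, these atoms carry $\nu$.

The vectors $X(t_i)\in L^2$ are distinct, because $\Gamma(t_i-t_j)<\Gamma(0)$ for $i\ne j$. In Theorem \ref{thm:two} this follows from $m<\phi(\ell/2)\le\Gamma(0)$. In Theorem \ref{thm:three} it follows from $\Gamma(h)<\Gamma(0)$ and \eqref{eq:drop}. These vectors have equal norms, and two or three distinct points of a sphere are affinely independent. So $X_\nu=X_\mu$ gives $\nu=\mu$.
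\end{proof}

\section{Fractional Brownian Motion and Fractional Gaussian Noise}
Let $B_H$ be fractional Brownian motion with $1/2\le H<1$, and put $\alpha=2H$, so that $V(t)=|t|^\alpha$.

\begin{example}
For $X=B_H$ and $0<a\le t$, the difference in the proof of Proposition \ref{prop:one} equals $\frac12\big(t^\alpha-a^\alpha-(t-a)^\alpha\big)\ge0$. Thus $\delta_a$ is optimal, and the limit in \eqref{eq:LDP} is $-1/(2a^{2H})$.
\end{example}

The increment process of $Y=B_H$ is fractional Gaussian noise.

\begin{proposition}\label{prop:fgn}
If $1/2<H<1$, then $Y=B_H$ satisfies Assumptions \ref{ass:first} and \ref{ass:second} for every $h>0$.
\end{proposition}

\begin{proof}
The function $V''$ is strictly decreasing on $(0,\infty)$. So $f''<0$ there, which gives Assumption \ref{ass:first} for $t>\ell$. For $0<t<\ell\le h$,
\[
f''(t)+f''(t-\ell)=\big[V''(t+h)-V''(\ell-t)\big]+\big[V''(t+h-\ell)-V''(t)\big]<0.
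\]

For Assumption \ref{ass:second}, scale to $h=1$. Then $\Gamma(1)=2^{\alpha-1}-1<1=\Gamma(0)$ and
\[
C^*=\frac{3^\alpha-4\cdot2^\alpha+7}{4-2^\alpha}.
\]
The numerator vanishes at $\alpha=2$. Its derivative $3^\alpha\log3-2^\alpha\log16$ is negative for $\alpha\le2$, because $3^{9/4}<16$. Hence $C^*>0$, while $C^*<1$ by \eqref{eq:drop}.

Now expand $\gamma$ around the middle atom. For $0\le s<1$, formula \eqref{eq:cov} and the binomial series give
\begin{align}
\gamma(1-s)&=(1-C^*)s^\alpha+\frac{(2+s)^\alpha+(2-s)^\alpha}{2}-(2-C^*)\frac{(1+s)^\alpha+(1-s)^\alpha}{2}\notag\\
&=\gamma(1)+(1-C^*)s^\alpha-\sum_{k\ge1}c_ks^{2k},\label{eq:series}
\end{align}
where
\[
c_k=\binom{\alpha}{2k}\big(2-C^*-2^{\alpha-2k}\big).
\]
Every $c_k$ is positive: the numerator of $\binom{\alpha}{2k}$ has exactly $2k-2$ negative factors, and $2-C^*>1>2^{\alpha-2k}$. Consequently
\[
s^{1-\alpha}\frac{d}{ds}\gamma(1-s)=\alpha(1-C^*)-\sum_{k\ge1}2k\,c_k\,s^{2k-\alpha}
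\]
is strictly decreasing on $(0,1)$. It has at most one zero, where its sign changes from positive to negative. So $\gamma$ has at most one critical point in $(0,1)$, and that point is a maximum.
\end{proof}

\begin{example}
Let $X(t)=B_H(t+h)-B_H(t)$ with $1/2\le H<1$. Then \eqref{eq:LDP} holds with
\[
\sigma_*^2(a,b)=
\begin{cases}
\dfrac{2h^{2H}+(h+\ell)^{2H}+(h-\ell)^{2H}-2\ell^{2H}}{4}, & \ell=b-a\le h,\\[3mm]
\dfrac{9^H-(4^H-1)^2}{9^H-6\cdot4^H+15}\,h^{2H}, & b-a=2h.
\end{cases}
\]
For $H>1/2$ this follows from Proposition \ref{prop:fgn} and Theorems \ref{thm:two} and \ref{thm:three}. For $H=1/2$ the two assumptions fail, but $\Gamma(t)=\max(h-|t|,0)$ and $C^*=1$. The function $\phi$ is then constant on $[a,b]$ for both measures, and Lemma \ref{lem:main} applies directly.
\end{example}

\section{Further Questions}
We close with two problems that the argument above leaves open. The first is a special case of Questions 4.4 and 4.5 in \cite{Selk}.

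\begin{question}
For fractional Gaussian noise with $1/2<H<1$, which measure is optimal when $b-a>h$ and $b-a\ne2h$? Does it always have finite support?
\end{question}

\begin{question}
Let $1/2<H<1$ and $b-a=2h$. By \eqref{eq:series}, $\phi-m$ is of order $|s|^{2H}$ at distance $s$ from the middle atom. This is the order called rough-critical in \cite{DHN}, where it is treated when $\phi$ has a single minimum point. What are the exact asymptotics of $P(\min_{[a,b]}X>u)$ in the present case, with three minimum points?
\end{question}

\end{document}
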